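\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\P}{\operatorname{\mathsf P}}
\newcommand{\E}{\operatorname{\mathsf E}}
\newcommand{\Var}{\operatorname{\mathsf{Var}}}
\newcommand{\W}{\mathcal W}
\newcommand{\vp}{\varphi}
\newcommand{\ve}{\varepsilon}
\newcommand{\la}{\lambda}

\title{Exact Rosenthal-type coupling inequalities\\ for small Lyapunov ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $S$ be a standardized sum of independent zero-mean random variables, with Lyapunov ratios $L_p$. If $L_3\le1/11$, then $S$ can be coupled with a standard normal $Z$ so that $\E|S-Z|^3\le L_3$, and this bound is exact. For $p>2$, the bound $\E|S-Z|^p\le L_p$ can be achieved for all sums with small enough $L_p$ if and only if $p\ge1+\sqrt2$. Below this threshold, the order of the worst-case excess as $L_p\to0$ is found.
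\end{abstract}

\section{Introduction, summary, and discussion}

Consider the sum $S:=X_1+\dots+X_n$ of independent random variables (r.v.'s) with
\begin{equation}\label{conds}
\E X_i=0\ \text{ for all }i\qquad\text{and}\qquad\sum\E X_i^2=1.
\end{equation}
Write $L_p:=\sum\E|X_i|^p$, and let $Z$ be a standard normal r.v., with distribution function $\Phi$ and density $\vp$. Pinelis \cite{pin13} showed that
\begin{equation}\label{pin}
\E|S-x|^3\le\E|Z-x|^3+L_3
\end{equation}
is an exact bound for each real $x$. In the nearly extremal case, $S$ is a normal r.v.\ plus an error whose third absolute moment is about $L_3$.

Is an \emph{arbitrary} sum $S$ a standard normal r.v.\ plus an error whose third absolute moment is at most $L_3$? The error may depend on the normal r.v., so this is a question about
\[
W_p(X,Y):=\inf(\E|X-Y|^p)^{1/p},
\]
where the infimum is over all couplings. We answer it, and its analogue for each $p>2$, in the range of the central limit theorem, where the Lyapunov ratio is small.

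\begin{theorem}\label{th:3}
Suppose that $L_3\le\frac1{11}$ or, more generally, that
\begin{equation}\label{kolm}
\sup_x|\P(S\le x)-\Phi(x)|\le\tfrac1{19}.
\end{equation}
Then
\begin{equation}\label{main}
W_3^3(S,Z)\le\sum\E|X_i|^3.
\end{equation}
For every $L>0$, the supremum of $W_3^3(S,Z)$ under conditions \eqref{conds}, \eqref{kolm} and $L_3=L$ equals $L$.
\end{theorem}

Behind this is an inequality that needs no independence. For a r.v.\ $X$ with mean $0$ and variance $1$, let $X^*$ have the zero-bias distribution of Goldstein and Reinert \cite{GR}, defined by the identity $\E Xf(X)=\E f'(X^*)$ for Lipschitz $f$.

\begin{proposition}\label{prop}
If $\E X=0$, $\E X^2=1$, $\E|X|^3<\infty$, and \eqref{kolm} holds with $X$ in place of $S$, then
\[
W_3^3(X,Z)\le2W_1(X,X^*).
\]
\end{proposition}

Goldstein \cite{gold07} proved the same upper bound for $W_1(X,Z)$, without condition \eqref{kolm}. His estimates of $W_1(X,X^*)$, for instance for combinatorial sums, thus apply to $W_3$ whenever \eqref{kolm} holds.

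To treat other exponents, let $\W_p(L)$ be the supremum of $W_p^p(S,Z)$ over all $n$ and all sums satisfying \eqref{conds} and $L_p=L$. Introduce also the Lindeberg-type ratio
\[
\ell:=\sum\E(X_i^2\wedge|X_i|^3)\in(0,1].
\]

\begin{theorem}\label{th:p}
Let $p>2$ and $\eta:=1-p(p-2)$.
\begin{enumerate}
\item[(i)] If $p\ge1+\sqrt2$, then there is $\ve_p>0$ such that $\W_p(L)=L$ for all $L\in(0,\ve_p]$.
\item[(ii)] If $p<1+\sqrt2$, then $\W_p(L)>L$ for all $L>0$. As $L\downarrow0$, up to factors depending only on $p$,
\begin{equation}\label{order}
\W_p(L)-L\asymp L^{1+(p-1)/\eta}\,\big(\ln\tfrac1L\big)^{-(1-\eta)/(2\eta)}.
\end{equation}
\item[(iii)] The inequality $W_p^p(S,Z)\le L_p$ holds for all sums with small enough $\ell$, regardless of the size of $L_p$, if and only if $p\ge3$.
\end{enumerate}
\end{theorem}

Here is the informal reason for the two thresholds. A rare jump of size $y$ that carries the $p$th moment $L$ takes the variance $s=Ly^{2-p}$ away from the rest of the sum. Restoring this variance costs about $s^p$. On the other hand, matching the jump with an extreme value of $Z$ saves about $L/y$, times a logarithmic factor. As $y\to\infty$ with $L$ fixed, the saving prevails when $p(p-2)\ge1$. With $s$ fixed, it prevails when $p\ge3$.

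The upper bounds in Theorem~\ref{th:p} come from the next inequality, which has no smallness condition. Its point is the coefficient $1$ of the sum.

\begin{theorem}\label{th:ros}
Let $\la(y):=\sqrt{\ln(e+y)}$. For each $p>2$ there is a constant $C_p$ such that
\begin{equation}\label{ros}
W_p^p(S,Z)\le\sum\E\big(|X_i|-\la(|X_i|)\big)_+^p+C_p\,\ell^p.
\end{equation}
\end{theorem}

The closest earlier result is Sakhanenko's inequality \cite{sakh}, $W_p^p(S,Z)\le C(p)L_p$, which he obtained with a simultaneous coupling of all partial sums. By Theorem~\ref{th:p}, the best constant for $S$ itself tends to $1$ as $L_p\to0$, for every $p>2$, and it eventually equals $1$ precisely when $p\ge1+\sqrt2$.

With two more moments, one has $W_p^p(S,Z)\le C(p)L_{p+2}$; see Rio \cite{rio} for $p\le2$ and Bobkov \cite{bobkov} for all $p$. For $p>2$ this also follows from \eqref{ros}, since $(y-1)_+^p\le y^{p+2}$ and $\ell^p\le L_3^p\le L_{p+2}$. Later work includes multivariate bounds \cite{bonis,fang} and explicit constants for a class of convex costs \cite{DMR}. Exact bounds on the moments $\E|S|^p$ are studied in \cite{pin15}. I know of no earlier determination of $\W_p(L)$ for any $p>2$.

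Some restriction in Theorem~\ref{th:p}(i) is necessary for $p<3$, by part (iii). One is also necessary for large $p$, as the case $\P(S=\pm1)=\frac12$ shows. I have not been able to decide whether \eqref{kolm} can be dropped from Theorem~\ref{th:3}, and no numerical value of $\ve_p$ is given for $p\ne3$.

\section{Proofs}

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $p$. We write $\E[Y;B]$ for the expectation of $Y$ over an event $B$. If $X$ has distribution function $F$, its quantile coupling with $Z$ is $X=T(Z)$, where $T:=F^{-1}\circ\Phi$ is nondecreasing.

All the lower bounds come from a normal r.v.\ with one rare jump, as in \cite{pin13}.

\begin{lemma}\label{lem:low}
Let $p>2$, $y\ge4$, $s\in(0,1)$ and $L:=sy^{p-2}$. There is a sequence of sums satisfying \eqref{conds}, with $L_p=L$ and $\ell\to s$, along which
\begin{equation}\label{low}
\lim W_p^p(S,Z)\ge L+\Big(\frac s{12}\Big)^p-C\,\frac Ly\sqrt{\ln\frac{y^2}s}.
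\end{equation}
If $s$ is less than a certain absolute constant, these sums satisfy \eqref{kolm}.
\end{lemma}

\begin{proof}
Let $q:=s/y^2$ and $Y_s:=\sqrt{1-s}\,G+y\xi$. Here $G$ is standard normal, $\xi$ is independent of $G$, $\P(\xi=\pm1)=q/2$, and $\P(\xi=0)=1-q$. Splitting the normal term into $k$ independent identically distributed parts represents $Y_s$ as a sum with
\[
L_p=sy^{p-2}+k^{1-p/2}(1-s)^{p/2}\E|Z|^p.
\]
For large $k$, this becomes exactly $L$ when $s$ is replaced by a suitable $s_k\in(0,s)$, and $s_k\to s$. Then $\ell\to s$ and $W_p(Y_{s_k},Y_s)\to0$. The claim about \eqref{kolm} is clear. It remains to bound $W_p(Y_s,Z)$ from below.

Take any coupling of $(G,\xi)$ with $Z$, and let $B:=\{\xi\ne0\}$. Since $\E e^{Z^2/4}=\sqrt2$, Jensen's inequality gives $\E[|Z|;B]\le2q\sqrt{\ln(\sqrt2/q)}$, and likewise for $G$. By convexity,
\[
\E[|Y_s-Z|^p;B]\ge\E[y^p-py^{p-1}(|G|+|Z|);B]\ge L-C\frac Ly\sqrt{\ln\frac1q}.
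\]
Next, since $\E[|G|;|G|\le1]>0.3$,
\[
\E[|Y_s-Z|;B^c]\ge\E(|Z|\wedge1)-q-\E\big((\sqrt{1-s}\,|G|)\wedge1\big)\ge0.15s-\frac s{16}\ge\frac s{12}.
\]
Hence $\E[|Y_s-Z|^p;B^c]\ge(s/12)^p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:3}]
The left-hand side of \eqref{kolm} is at most $0.56L_3$ by \cite{shev}, and $0.56/11<1/19$. Goldstein \cite{gold10} and Tyurin \cite{tyurin} proved that $W_1(S,S^*)\le L_3/2$. So \eqref{main} follows from Proposition~\ref{prop}. For the exactness, use Lemma~\ref{lem:low} with $p=3$, $s=L/y$ and $y\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Let $h_0:=1-\Phi$ and $h_j(x):=\E(Z-x)_+^j$ for $j\ge1$. Then $h_j'=-jh_{j-1}$ and
\[
h_1=\vp-xh_0,\qquad h_2=h_0-xh_1,\qquad h_3=2h_1-xh_2.
\]
Since $h_j(x)/\vp(x)=\int_0^\infty v^je^{-xv-v^2/2}\,dv$, the function $m:=h_2/\vp$ decreases, and so does $h_k/h_j$ for $k>j$. The values
\begin{gather*}
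h_1(1.2)=0.0561\ldots,\qquad h_3(1.2)=0.0549\ldots,\\
h_0(1.55)=0.06057\ldots,\qquad h_1(1.55)=0.02612\ldots,\qquad h_2(1.55)=0.02007\ldots
\end{gather*}
therefore show that
\begin{gather}
h_3\le h_1\quad\text{on }[1.2,\infty),\label{num1}\\
h_1\le h_0,\quad3h_2\le h_0,\quad h_2\le0.8h_1\quad\text{on }[1.55,\infty).\label{num2}
\end{gather}
Let $F$ and $F^*$ be the distribution functions of $X$ and $X^*$. Put $D:=F-F^*$, so that $W_1(X,X^*)=\int|D|$.

\medskip
\emph{Step 1.} We claim that, for all $a\in[-\infty,-1.2]$ and $b\in[1.2,\infty]$,
\begin{equation}\label{key}
\int_a^b|F-\Phi|+\big(\E(X-b)_+^3-h_3(b)\big)+\big(\E(a-X)_+^3-h_3(-a)\big)\le2\int|D|.
\end{equation}
The argument is an integrated form of Stein's method. Let
\[
u(x):=\E(X-x)_+^2-h_2(x)=h_2(-x)-\E(x-X)_+^2.
\]
This function is bounded, and $u''=2(\Phi-F)$ almost everywhere (a.e.). As $1-F^*(x)=\E X(X-x)_+$, we have
\begin{equation}\label{ode}
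u''+xu'-2u=-2D\quad\text{a.e.}
\end{equation}
The homogeneous equation has the solutions $h_2(x)$ and $h_2(-x)$, and no nonzero combination of them is bounded. The recurrences above, together with $h_1(-y)=y+h_1(y)$ and $h_2(-y)=1+y^2-h_2(y)$, yield
\begin{equation}\label{wr}
m(-y)h_1(y)+m(y)h_1(-y)=1,\qquad m(-y)h_3(y)+m(y)h_3(-y)=2.
\end{equation}
For $j\in\{0,2\}$, define
\[
K_j(x,y):=\begin{cases}h_j(x)\,m(-y)&\text{if }y<x,\\ h_j(-x)\,m(y)&\text{if }y\ge x.\end{cases}
\]
By \eqref{wr}, $\int K_0(x,y)\,dx=1$ and $3\int K_2(x,y)\,dx=2$.

The kernel $K_2$ is bounded, because $K_2(x,y)\le(1+x^2)m(|x|)$ and $m(t)\le2/t^3$ for $t>0$. Differentiating twice and using \eqref{wr}, one sees that $\int K_2(x,y)D(y)\,dy$ is a bounded solution of \eqref{ode}. So it equals $u$, and the same differentiation gives, a.e.,
\[
u(x)=\int K_2(x,y)D(y)\,dy,\qquad F(x)-\Phi(x)=D(x)-\int K_0(x,y)D(y)\,dy.
\]

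The two terms in parentheses in \eqref{key} equal $3\int_b^\infty u$ and $-3\int_{-\infty}^au$. Thus the left-hand side of \eqref{key} is at most $\int\Theta|D|$, where
\[
\Theta(y):=\mathbf 1\{a<y<b\}+\int_a^bK_0(x,y)\,dx+3\int_{\mathbb R\setminus(a,b)}K_2(x,y)\,dx.
\]
With $g:=h_3-h_1=h_1-xh_2$, integration gives
\[
\Theta(y)-2=\begin{cases}
m(-y)\big(g(b)-g(a)\big)&\text{if }y<a,\\
m(-y)g(b)+m(y)g(-a)&\text{if }a<y<b,\\
m(y)\big(g(-a)-g(-b)\big)&\text{if }y>b.
\end{cases}
\]
Now $g>0$ on $(-\infty,0]$, and $g\le0$ on $[1.2,\infty]$ by \eqref{num1}. Hence $\Theta\le2$, which proves \eqref{key}.

\medskip
\emph{Step 2.} We choose $a$ and $b$. Let $X=T(Z)$ be the quantile coupling. The interval $I_z$ with endpoints $z$ and $T(z)$ has standard normal measure at most $\frac1{19}=0.0526\ldots$. Since $\Phi(1.7)-\Phi(1.2)>0.07$ and $\Phi(2.55)-\Phi(1.55)>0.055$,
\begin{equation}\label{short}
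\begin{aligned}
|T(z)-z|&<\tfrac12&&\text{if $I_z$ meets }[-1.2,1.2],\\
|T(z)-z|&<1&&\text{if $I_z$ meets }[-1.55,1.55].
\end{aligned}
\end{equation}
Let $z_0:=\inf\{z\ge0\colon T(z)>z+1\}$, so that $z_0\ge1.55$. If $z_0=\infty$, put $b:=\infty$. Otherwise, let $b$ be the least $t\in[1.2,z_0]$ such that $T(z)>z$ for all $z\in(t,z_0)$. Since $T$ is monotone,
\begin{equation}\label{cut}
T(z)\le z+1\ \text{ for }0\le z<b,\qquad\text{and}\qquad z<b<T(z)\ \text{ implies }\ b=1.2.
\end{equation}
Define $-a$ in the same way, using the function $-T(-z)$.

\medskip
\emph{Step 3.} For the right tail, we claim that
\begin{equation}\label{tail}
\E[|X-Z|^3;Z>b]\le\E[(X-b)_+^3;Z>b]-h_3(b).
\end{equation}
Assume that $b<\infty$. If $b<Z<z_0$, then $X>Z$, and so $(X-Z)^3\le(X-b)^3-(Z-b)^3$.

If $Z>z_0$, put $d:=z_0-b$, $V:=Z-z_0$ and $Y:=X-z_0$. Then $Y\ge1$. The expression $(Y+d)^3-(V+d)^3-|Y-V|^3$ is nondecreasing in $Y\ge0$, so it is at least
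\[
3d^2(1-V)+3d(1-V^2)+3(V-V^2)-2(V-1)_+^3.
\]
The expectation of this over $\{Z>z_0\}$ is
\[
\big(3d^2(h_0-h_1)+3d(h_0-h_2)+3(h_1-h_2)\big)(z_0)-2h_3(z_0+1).
\]
By \eqref{num2}, the first term is at least $0.6h_1(z_0)$. Also, $\vp(t+1)\le e^{-t}\vp(t)$ and \eqref{num1} give $2h_3(z_0+1)\le2e^{-1.55}h_3(z_0)<0.5h_1(z_0)$. This proves \eqref{tail}. The mirror inequality holds on $\{Z<a\}$.

\medskip
\emph{Step 4.} In view of \eqref{key} and Step 3, it remains to show that
\[
\E\big[|X-Z|^3-(X-b)_+^3-(a-X)_+^3;\ a<Z<b\big]\le\int_a^b|F-\Phi|.
\]
By symmetry, it suffices to bound the contribution of the event $\{X<Z\}$ by
\[
\int_a^b(F-\Phi)_+=\int_a^b\P(X\le x<Z)\,dx.
\]
So let $a<Z<b$ and $X<Z$, and put $J:=(X\vee a,Z)$ and $Q:=(Z-X)^3-(a-X)_+^3$. We use \eqref{short} and the mirror image of \eqref{cut}.
\begin{itemize}
\item If $Z\le0$ and $X\ge a$, then $Z-X\le1$, and so $Q\le|J|$.
\item If $X<a$, then $a=-1.2$ and $Z-X<\frac12$. So $Z<0$ and $Q\le3(Z-X)^2|J|\le|J|$.
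\item If $Z>0$, then $X\ge a$ and $Q=\int_J3(Z-x)^2\,dx$. The integrand is less than $1$ at negative points $x\in J$.
\end{itemize}
In every case,
\[
Q\le\int_J\big(\mathbf 1\{x<0\}+3(Z-x)^2\mathbf 1\{x\ge0\}\big)\,dx.
\]
By Fubini's theorem, it is now enough to check that $\E\big(3(Z-x)^2\mid X\le x<Z\big)\le1$ for $x\ge0$ with $F(x)>\Phi(x)$. The conditioning event has the form $\{x<Z\le x+t\}$ and has probability at most $\frac1{19}$. If $x\le1.55$, then $t<1$, and the conditional expectation is at most $t^2$ because $\vp$ decreases on $[x,\infty)$. If $x>1.55$, it is at most $3h_2(x)/h_0(x)\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:p}]
We use Theorem~\ref{th:ros}, which is proved below, and assume that $L_p<\infty$. Since $(t-\la)_+^p\le t^{p-1}(t-\la)_+$,
\begin{equation}\label{slack}
W_p^p(S,Z)\le L_p-\Sigma+C\ell^p,\qquad\Sigma:=\sum\E|X_i|^{p-1}\big(|X_i|\wedge\la(|X_i|)\big).
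\end{equation}

Let $p\ge3$. By \eqref{conds} and Jensen's inequality,
\[
L_p\ge\Sigma\ge\sum\E X_i^2(|X_i|\wedge1)^{p-2}\ge\ell^{p-2}.
\]
So $W_p^p(S,Z)\le L_p$ as soon as $C\ell^2\le1$, and in particular when $L_p$ is small.

Let now $2<p<3$ and $L:=L_p$, so that $\ell\le L$. For $y\ge1$ and $t\ge0$,
\[
t^2\wedge t^3\le y^{2-p}t^p+C\,\frac{y^{3-p}}{\la(y)}\,t^{p-1}\big(t\wedge\la(t)\big).
\]
Indeed, the first term on the right suffices when $t\ge y$. The second suffices when $t<y$, because $t^{3-p}/\la(t)\le Cy^{3-p}/\la(y)$ for $1\le t\le y$. Hence $\ell\le Ly^{2-p}+C\Sigma y^{3-p}/\la(y)$. Define $y>1$ by $\ell=2Ly^{2-p}$. Then $\Sigma\ge cL\la(y)/y$, and \eqref{slack} becomes
\begin{equation}\label{up}
W_p^p(S,Z)-L\le\frac Ly\big(CL^{p-1}y^\eta-c\la(y)\big).
\end{equation}
If $p\ge1+\sqrt2$, then $\eta\le0$, and the right-hand side is negative for all small $L$.

On the other hand, fix any $L>0$ and let $y\to\infty$ in Lemma~\ref{lem:low}, with $s=Ly^{2-p}$. This gives $\W_p(L)\ge L$ for every $p>2$, which completes the proof of (i).

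Next, for $p<3$, fix an arbitrarily small $s$ and let $y\to\infty$. Then $L/y=sy^{p-3}$, so the last term in \eqref{low} tends to $0$. Thus $W_p^p(S,Z)>L_p$ for some sums with $\ell<2s$, which completes the proof of (iii).

Finally, let $p<1+\sqrt2$, so that $0<\eta<1$. For $y\ge4$ with $Ly^{2-p}<1$, Lemma~\ref{lem:low} gives
\begin{equation}\label{down}
\W_p(L)-L\ge\frac Ly\Big(cL^{p-1}y^\eta-C\sqrt{\ln(y^p/L)}\Big).
\end{equation}
For fixed $L$, this is positive when $y$ is large. For small $L$, put
\[
y_L:=\big(L^{1-p}\sqrt{\ln(1/L)}\big)^{1/\eta}.
\]
The right-hand side of \eqref{order} is $L^py_L^{\eta-1}$. Taking $y=Ny_L$ in \eqref{down}, with a large constant $N$, we get the lower bound in \eqref{order}.

For the upper bound, suppose that the right-hand side of \eqref{up} is positive. Then $y^\eta\ge cL^{1-p}\la(y)\ge cL^{1-p}$. Hence $\la(y)\ge c\sqrt{\ln(1/L)}$, and so $y\ge cy_L$. The right-hand side of \eqref{up} is then at most $CL^py^{\eta-1}\le CL^py_L^{\eta-1}$.
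\end{proof}

For Theorem~\ref{th:ros}, we first treat bounded summands. The passage from a Cram\'er-type estimate to a quantile coupling is a standard one; see \cite{MZ}.

\begin{lemma}\label{lem:bdd}
If \eqref{conds} holds and $|X_i|\le M$ for all $i$, then $W_p(S,Z)\le C(p,M)L_3$.
\end{lemma}

\begin{proof}
Here the constants may depend on $M$. By Rosenthal's inequality \cite{ros}, $\E|S|^{2p}\le C$, so we may assume that $\ve:=L_3$ is small. Chen, Fang and Shao \cite[Proposition~4.5]{CFS} proved that, for $x\ge0$,
\[
\Big|\frac{\P(S\ge x)}{1-\Phi(x)}-1\Big|\le C(1+x^3)\gamma e^{4x^3\gamma},\qquad\gamma:=\sum\E|X_i|^3e^{x|X_i|}.
\]
In our case, $\gamma\le\ve e^{Mx}$. Let $A:=\sqrt{4p\ln(1/\ve)}$, and let $F$ be the distribution function of $S$. Applying the estimate to $S$ and $-S$, we obtain
\[
|F(x)-\Phi(x)|\le C\ve e^{(M+1)|x|}\vp(x)\qquad\text{for }|x|\le A+1.
\]
So, for $|z|\le A$ and $0<t\le1$,
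\[
|F(z\pm t)-\Phi(z\pm t)|\le C\ve e^{(M+2)|z|}\vp(z),\qquad|\Phi(z\pm t)-\Phi(z)|\ge cte^{-|z|}\vp(z).
\]
Take $t=C'\ve e^{(M+3)|z|}$ with a large constant $C'$; this is at most $1$ when $\ve$ is small. Then $F(z-t)<\Phi(z)<F(z+t)$, whence $|T(z)-z|\le t$. Therefore $\E[|T(Z)-Z|^p;|Z|\le A]\le C\ve^p$. By the Cauchy--Schwarz inequality, the event $\{|Z|>A\}$ contributes at most $Ce^{-A^2/4}=C\ve^p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ros}]
Let $r(y):=\sqrt{2\ln y}$. Fix $M=M(p)\ge2$ so large that
\begin{equation}\label{M}
r(y)+1\le y/2\quad\text{and}\quad y^2\vp\big(r(y)+1\big)\ge2\qquad\text{for all }y\ge M.
\end{equation}
One more condition on $M$ is imposed in Step 2. Put $s_i:=\E[X_i^2;|X_i|>M]$ and $s:=\sum s_i$, so that $s\le\ell\le1$.

Let $B:=\{\max_j|X_j|>M\}$, and let $B_i$ be the part of $B$ on which $i$ is the first index attaining the maximum. On $B_i$, set
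\[
V:=\big(r(|X_i|)+U\big)\operatorname{sign}X_i,
\]
where $U$ is uniform on $[0,1]$ and independent of the $X_j$'s. This will be the value of the normal r.v.\ on $B$.

\medskip
\emph{Step 1.} By \eqref{M}, the density of the measure $\P(B,V\in\cdot)$ at a point $v$ is at most
\[
\sum\P\big(|X_i|>M,\ |v|\le r(|X_i|)+1\big)\le\frac s2\,\vp(v).
\]
In particular, $\P(B)\le s/2$, and there is a r.v.\ $Z_0$ with
\[
\P(Z\in\cdot)=\P(B,V\in\cdot)+\P(B^c)\P(Z_0\in\cdot).
\]
Let $S'$ have the conditional distribution of $S$ given $B^c$. Coupling separately on $B$ and on $B^c$, we get
\begin{equation}\label{split}
W_p^p(S,Z)\le\E[|S-V|^p;B]+W_p^p(S',Z_0).
\end{equation}

The density of $Z_0$ lies between $e^{-s}\vp$ and $e^s\vp$. So, if $F_0$ is its distribution function, then $\ln\frac{F_0}{1-F_0}$ and $\ln\frac\Phi{1-\Phi}$ differ by at most $2s$. The derivative of the latter function is at least $2\vp(0)>\frac23$. Hence the two quantile functions differ by at most $3s$, and $W_p(Z_0,Z)\le3\ell$.

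\medskip
\emph{Step 2.} Condition on $X_i$, with $|X_i|=y>M$. On $B_i$, we have $S=X_i+R$, where
\[
R:=\sum_{j\ne i}X_j\mathbf 1\{|X_j|\le y\}.
\]
Thus $|S-V|\le y-r(y)+|R|$ on $B_i$. By \eqref{conds}, $|\E R|\le1/y$ and $\Var R\le1$. So $\E|R|\le2$, and Rosenthal's inequality gives $\E|R|^p\le Cy^{p-2}$. It follows that
\[
\E\big(y-r(y)+|R|\big)^p\le\big(y-r(y)\big)^p+C\big(y^{p-1}\E|R|+\E|R|^p\big)\le\big(y-r(y)\big)^p+Cy^{p-1},
\]
with $C$ independent of $M$. Since $r(y)-\la(y)\to\infty$ and $y-r(y)\ge y/2$, we can choose $M$ so that the last expression is at most $(y-\la(y))^p$ for all $y>M$. Summing over $i$ gives
\[
\E[|S-V|^p;B]\le\sum\E\big(|X_i|-\la(|X_i|)\big)_+^p.
\]

\medskip
\emph{Step 3.} We may write $S'=\sum X_i'$, where the $X_i'$ are independent and $X_i'$ is distributed as $X_i$ given $|X_i|\le M$. Since $\P(|X_i|>M)\le s_i/4$,
\[
|\E X_i'|\le s_i,\qquad|\Var X_i'-\E X_i^2|\le Cs_i,\qquad\E|X_i'-\E X_i'|^3\le C\E(X_i^2\wedge|X_i|^3).
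\]
Hence $|\E S'|\le\ell$ and $|\Var S'-1|\le C\ell$.

If $\ell$ is small, then $\Var S'\ge\frac12$, and Lemma~\ref{lem:bdd}, applied to the standardized $S'$, yields $W_p(S',Z)\le C\ell$. Otherwise the same bound holds because $\E|S'|^p\le C$. With Step 1, this gives $W_p(S',Z_0)\le C\ell$. Now \eqref{ros} follows from \eqref{split} and Step 2.
\end{proof}

\end{document}
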